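# An Undecidable Space Dichotomy for Exactly Solving Structured Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider classes of rational linear systems whose unknowns come in blocks of a fixed size $k$ and whose equations are copies of bounded-size templates, with arbitrary right-hand sides. We show that every such class is either exactly solvable in deterministic logarithmic space, or as hard as all linear systems, even under projections. Kyng and Zhang [KZ17] and Huang [Hua20] had proved hardness for particular classes, such as 2-commodity matrices. We also show that the criterion separating the two cases is undecidable for finite sets of templates with $k=4$, although it is decidable for $k\le 2$.

## 1 Introduction

A rational linear system of bit length $N$ can be solved exactly in $O(\log^2 N)$ space. Deciding whether it is feasible is complete for $\mathsf{L}^{\mathsf{C_=L}}$, a class that contains $\mathsf{NL}$ [ABO99]. Systems coming from undirected graphs need much less space. Equations $x_u-x_v=c$ can be solved in logspace along a spanning forest [Rei08]. Their least-squares version, the Laplacian system, can be solved approximately in probabilistic logspace [DLT17] or in deterministic nearly logarithmic space [MRSV17]. A recent preprint, which we do not use, shows $\mathsf{L}=\mathsf{BPL}$ [OAI26].

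Kyng and Zhang [KZ17] found that a small step beyond graphs already gives all linear systems. In their 2-commodity class $\mathcal{MC}_2$, each vertex carries a pair $(\xi,\eta)$, and each equation compares $\xi$, $\eta$ or $\xi-\eta$ at two vertices. Huang [Hua20] implemented their reduction in $\mathsf{TC}^0$, for both exact and approximate solvers, which gives space hardness. Other hard classes have been found since, one at a time [CGH+21, DKPZ22, Aug26].

We ask what happens when the three equations of $\mathcal{MC}_2$ are replaced by an arbitrary list. Can the resulting class have intermediate space complexity? Can we tell from the list whether a hardness gadget exists? For exact solvers the answer to both questions is no.

### 1.1 Our results

Fix $k$ and let $V=\mathbb{Q}^k$. A *template* of arity $r$ is a rational matrix $T=(T_1\ \cdots\ T_r)$ whose blocks have $k$ columns each. Throughout, $\Gamma$ is a finite or infinite set of templates with a bounded number of rows and columns. A *$\Gamma$-system* has an unknown $x_v\in V$ for each vertex $v$, and a list of constraints
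$$T_1x_{v_1}+\dots+T_rx_{v_r}=c,\qquad T\in\Gamma .$$
The vertices of a constraint are arbitrary and may repeat, and $c$ is any rational vector. Both $T$ and $c$ are given in binary, and $T\in\Gamma$ is a promise.

A *gadget* is a homogeneous $\Gamma$-system with a tuple of vertices called *terminals*. It *defines* the relation $R\subseteq V^q$ formed by the values of the terminals in its solutions. A relation is *pairwise* if it is a conjunction of conditions on at most two coordinates each. Equivalently, it contains every tuple whose restrictions to at most two coordinates all extend to members of it.

We call $\Gamma$ *pairwise* if all relations it defines are pairwise, and *universal* otherwise. A *projection* is a map in which each output bit is a constant, an input bit, or a negated input bit.

**Theorem 1.** *Let $\Gamma$ be a set of rational templates of bounded size.*

1. *If $\Gamma$ is pairwise, then in deterministic logspace we can decide whether a $\Gamma$-system is feasible, and output an exact solution if it is.*
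2. *If $\Gamma$ is universal, then a logspace-uniform projection maps every $m\times n$ system $Ay=b$ with $w$-bit integer entries to a $\Gamma$-system with $O(mnw)$ constraints. The new system is feasible if and only if $Ay=b$ is. Each of its solutions $x$ gives a solution $y_j=\delta(x_j-x_z)$, for a fixed vertex $z$ and a fixed linear functional $\delta$. In particular, feasibility of $\Gamma$-systems is complete for $\mathsf{L}^{\mathsf{C_=L}}$ under logspace reductions.*

So a gadget is the only possible source of hardness. For $\mathcal{MC}_2$ itself, part 2 replaces the $\mathsf{TC}^0$ map of [Hua20], which produces $O(mnw\log n)$ equations, by a projection. The main content is part 1. Its algorithm has to work without any effective description of the easy classes, because none exists.

**Theorem 2.** *It is undecidable whether a given finite $\Gamma$ is universal, even when $k=4$ and all templates have arity 2. For $k\le2$ and any arity, it is decidable.*

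Hence, unless $\mathsf{L}=\mathsf{L}^{\mathsf{C_=L}}$, no algorithm can tell from $\Gamma$ whether $\Gamma$-systems are solvable in logspace. Unconditionally, no computable function of $\Gamma$ bounds the size of the smallest non-pairwise gadget, since otherwise we could try all gadgets up to that size. We leave $k=3$ open.

The hardness also holds for approximate solvers. Let $\kappa(A)$ be the ratio of the largest to the smallest non-zero singular value of $A$, and let $\Pi_A$ be the orthogonal projection onto its image.

**Theorem 3.** *Let $\Gamma$ be universal. A logspace-uniform projection maps every $m\times n$ instance $(A,b)$ with $w$-bit integer entries and $A\neq0$ to a feasible $\Gamma$-system $Bx=c$ with the following properties. For some $Q=\mathrm{poly}(m,n,2^w,\kappa(A))$ we have $\kappa(B),\|c\|\le Q$. Every $x$ decodes, as in Theorem 1, to a vector $y$ with*
$$\|Ay-\Pi_Ab\|\le Q\,\|Bx-c\| .$$

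Inverting polynomially conditioned matrices to inverse-polynomial accuracy is complete for promise quantum logspace, $\mathsf{BQL}$ [FL18, FR21]. So solving feasible, polynomially conditioned $\Gamma$-systems to inverse-polynomial residual is either in logspace or $\mathsf{BQL}$-hard, by the same criterion. We make no claim about least squares for infeasible systems over a pairwise $\Gamma$.

The closest earlier classifications concern constraint satisfaction over finite domains. There pairwise relations are called 2-decomposable, and they are characterized by majority operations [BP75, JCC98], so the criterion is decidable. Dalmau and Larose [DL08] gave logspace algorithms for Maltsev problems solvable in Datalog (see also [Kaz18]), and Larose and Tesson [LT09] proved hardness in the presence of affine structure.

Those algorithms use the fact that a finite domain has finitely many relations of each arity. Over $\mathbb{Q}$, a finite $\Gamma$ can define infinitely many subspaces of $V$, so we use an induction on dimension instead. Undecidable meta-problems of a different kind are known for promise constraint satisfaction [Lar25].

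## 2 Reductions for universal classes: the easy parts

By gluing gadgets, definable relations are closed under conjunction, identification of variables, and dropping coordinates. We use this throughout. Integers are given by a sign bit and $w$ magnitude bits.

We prove Theorem 1(2) by passing from the class $\mathcal G$ of all integer systems through one intermediate class.

**Definition 4.** Let $\mathcal A$ be the class of scalar systems whose equations have the form $y_a+y_b-y_c=\gamma$ with $\gamma\in\{0,1\}$. The variables in an equation may repeat.

**From $\mathcal G$ to $\mathcal A$.** We use the standard doubling chains (cf. [Ita78]), arranged so that each equation reads at most one input bit. Put $A_{i0}=b_i$. Besides $y_1,\dots,y_n$, introduce variables $o$ and $y_0$ with
$$o+o-o=0,\qquad o+o-y_0=1 .$$
These force $o=0$ and $y_0=-1$. For $0\le j\le n$, let $p_{j,0}$ be the variable $y_j$, and impose $p_{j,l}+p_{j,l}=p_{j,l+1}$ for $0\le l<w$.

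Number the pairs $(j,l)$ with $0\le j\le n$ and $0\le l<w$ as $t=1,\dots,M$. For each row $i$, introduce variables $q_{i,t}$ and $s_{i,t}$, where both $s_{i,0}$ and $s_{i,M}$ stand for $o$. For $t=(j,l)$ impose:

- $p_{j,l}+o=q_{i,t}$ if bit $l$ of $|A_{ij}|$ is 1, and $o+o=q_{i,t}$ otherwise;
- $s_{i,t-1}+q_{i,t}=s_{i,t}$ if the sign bit of $A_{ij}$ is $+$, and $s_{i,t}+q_{i,t}=s_{i,t-1}$ otherwise.

Then $p_{j,l}=2^ly_j$, and the $s_{i,t}$ are partial sums of $\sum_{j\ge 0}A_{ij}y_j$. So $y_1,\dots,y_n$ extend to a solution exactly when $Ay=b$. There are $O(mnw)$ equations.

**From $\mathcal A$ to $\Gamma$.** We first extract addition from an arbitrary non-pairwise relation. This is a linear form of an argument used for critical relations in universal algebra [KS12].

**Lemma 5.** *If $\Gamma$ is universal, then there are a subspace $U\subseteq V$, a linear surjection $\varphi:U\to Z$ with $Z\ne0$, and a gadget $\mathtt{Add}$ with terminals $a,b,c,z$, with the following property. Under the condition $x_z=0$, the gadget defines*
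$$\{(x_a,x_b,x_c)\in U^3:\ \varphi x_a+\varphi x_b=\varphi x_c\}.$$

*Proof.* Take a definable non-pairwise relation $R$ of minimum arity $q$, so $q\ge3$. Let $R'$ be the conjunction of the restrictions of $R$ to pairs of coordinates. Then $R'$ is definable and $R\subsetneq R'$. Put $Z=R'/R$.

Write $x^{(i)}$ for the tuple with $x$ in position $i$ and zeros elsewhere. Let $U_i=\{x:x^{(i)}\in R'\}$, and let $\varphi_i:U_i\to Z$ send $x$ to the class of $x^{(i)}$.

Each $\varphi_i$ is onto. Indeed, take $y\in R'$. Dropping coordinate $i$ from $R$ gives a pairwise relation, by minimality of $q$. So some $y'\in R$ agrees with $y$ outside position $i$. The tuple $y-y'$ is supported on position $i$ and has the same class as $y$.

Let $S(x_1,x_2,x_3)$ say that $x_i^{(i)}\in R'$ for $i=1,2,3$ and that $(x_1,x_2,x_3,0,\dots,0)\in R$. It is definable if we use $x_z$ for the zeros. It holds exactly when $x_i\in U_i$ for each $i$ and $\varphi_1x_1+\varphi_2x_2+\varphi_3x_3=0$.

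Take $U=U_1$ and $\varphi=\varphi_1$, and let $\mathtt{Add}$ express
$$\exists s,t:\quad S(x_a,s,0)\wedge S(x_b,0,t)\wedge S(x_c,s,t).$$
The first two conditions say $\varphi_2s=-\varphi x_a$ and $\varphi_3t=-\varphi x_b$. They can be met for all $x_a,x_b\in U$, by surjectivity. The third then says $\varphi x_c=\varphi x_a+\varphi x_b$. ∎

**Example 6.** In $\mathcal{MC}_2$, join a center to terminals $1,2,3$ by a $\xi$-equation, an $\eta$-equation and a $(\xi-\eta)$-equation, respectively. This star defines the relation $\xi_1-\eta_2=\xi_3-\eta_3$. Any two terminals are unconstrained, so the relation is not pairwise. Here we can take $U=V$ and $\varphi=\xi$.

*Proof of Theorem 1(2).* Fix $u_0\in U$ with $\zeta=\varphi u_0\ne0$. Fix a functional $\lambda$ on $Z$ with $\lambda\zeta=1$, and an extension $\delta$ of $\lambda\varphi$ to $V$.

Given a system in $\mathcal A$, create a vertex for each variable and one more vertex $z$. For each equation $y_a+y_b-y_c=\gamma$, add a copy of $\mathtt{Add}$ on $(x_a-\gamma u_0,\,x_b,\,x_c,\,x_z)$, with private inner vertices. The shift by $\gamma u_0$ changes only right-hand sides. For each of the finitely many templates $T$ used in $\mathtt{Add}$, also add the constraint
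$$(T_1+\dots+T_r)\,x_z=0. \tag{1}$$

If $y$ solves the scalar system, then $x_v=y_vu_0$ and $x_z=0$ extend to a solution. Conversely, let $x$ be a solution. By (1), subtracting $x_z$ at every vertex gives another solution, which vanishes at $z$. By Lemma 5, $y_v=\delta(x_v-x_z)$ then solves the scalar system.

Compose the two reductions, and give all vertices names of equal length. An input bit affects only the names of the terminals in some copies of $\mathtt{Add}$, and each copy depends on at most one bit. So the composition is a projection, and it is clearly logspace-uniform. Completeness follows from [ABO99]. ∎

## 3 Main algorithm in logspace

In this section $\Gamma$ is pairwise. Propagating constraints from vertex to vertex may take polynomially many sequential steps. Instead, we remove all vertices of the largest dimension at once, at the cost of adding vertices of smaller dimension. After $k$ rounds nothing is left.

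Rationals are stored as unreduced fractions. We need the following tools.

**Fact 7.** *The following can be computed in logspace:*

- *iterated sums and products of integers, and conversion from Chinese remainder representation to binary [HAB02];*
- *hence, by working modulo small primes, iterated products of rational matrices of fixed dimension;*
- *a rooted spanning forest of an undirected graph, with the path from each vertex to its root [NT95, Rei08].*

We assume for now that the input is feasible. Our algorithm branches only on coefficient matrices, and applies only linear operations to right-hand sides. It can therefore be run on any input.

We often meet a feasible system with $O(1)$ scalar unknowns and many equations. Scanning the equations, we keep the indices of the $O(1)$ rows that increase the rank of the coefficient matrix. A constant number of arithmetic operations then gives a solution. It also gives $O(1)$ equations for the restriction of the solution set to any chosen unknowns. We call this logspace procedure *local elimination*.

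**Definition 8.** A *binary system* has a space $X_v=\mathbb{Q}^{d_v}$ with $d_v\le k$ at each vertex. Each of its constraints has $O(1)$ rows and involves one or two vertices. The *kernel* of a constraint is the solution space of its homogeneous version.

The system is *admissible* if there are definable subspaces $U_v\subseteq V$ and linear surjections $\pi_v:U_v\to X_v$ under which the preimage of every kernel is definable.

The maps $\pi_v$ are used only in the analysis.

**Claim 9.** *Take any subset of the constraints of a feasible admissible system, and restrict its solution set to any set of vertices. The resulting affine space is pairwise, and its direction space has a definable preimage.*

*Proof.* Let $R$ be the direction space. Take the conjunction of the conditions $x_v\in U_v$ with the preimages of the chosen kernels, and drop the other vertices. Since the $\pi_v$ are onto, the result is the preimage $\widetilde R$ of $R$. So $\widetilde R$ is definable, and hence pairwise.

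Suppose that every restriction of a tuple $y$ to at most two coordinates extends to a member of $R$. Any lift of $y$ then has the same property for $\widetilde R$. So the lift lies in $\widetilde R$, and $y\in R$. Finally, translates of pairwise relations are pairwise. ∎

We also use the linear case of Goursat's lemma. Let $R\subseteq X\times X'$ be a subspace, and let $P,P'$ be its images in the two factors. Put $K=\{x:(x,0)\in R\}$ and $K'=\{x':(0,x')\in R\}$. Then $R$ induces an isomorphism $P/K\to P'/K'$. Writing $e=\dim P/K$, we get
$$R=\{(x,x')\in P\times P':\ \alpha x=\beta x'\},\qquad \alpha(P)=\beta(P')=\mathbb{Q}^e, \tag{2}$$
for some matrices $\alpha,\beta$ with $e$ rows. In bounded dimension they can be found with $O(1)$ operations. If $\dim X,\dim X'\le d$, then $e<d$ unless $R$ is the graph of a bijection between $d$-dimensional spaces. In that case we call the constraint *$d$-bijective*.

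---

**Algorithm 1:** $\mathtt{Lower}_d$

**Input:** a feasible admissible system with all dimensions at most $d$.

**Output:** a feasible admissible system with all dimensions at most $d-1$.

1. **Contract.** Find a rooted spanning forest of the $d$-bijective constraints. For each vertex $v$ with root $\rho$, compose the affine maps along its path to get $x_v=g_vx_\rho+h_v$. Substitute this in all constraints, and delete the non-roots.

2. **Subdivide.** For each constraint on two distinct vertices $u,v$, find a solution $(p,p')$ and write its kernel as in (2). Replace the constraint by a new vertex $t$ with $X_t=\mathbb{Q}^e$ and the two constraints
$$\big[\,x_u-p\in P,\ \ x_t=\alpha(x_u-p)\,\big],\qquad \big[\,x_v-p'\in P',\ \ x_t=\beta(x_v-p')\,\big].$$

3. **Eliminate.** Do the following for each vertex $u$ of dimension $d$, with neighbors $t_1,\dots,t_q$.

   a. The constraints at $u$ consist of conditions on $x_u$ alone and equations $x_{t_i}=\alpha_i(x_u-p_i)$. Let $P_u$ be the direction space of the conditions on $x_u$ alone. Let $S_u$ be the set of tuples $(x_{t_1},\dots,x_{t_q})$ that extend to a solution of the constraints at $u$.

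   b. Start with $J=\emptyset$. For $i=1,\dots,q$, add $i$ to $J$ if $\alpha_i$ is non-zero on $P_u\cap\bigcap_{j\in J}\ker\alpha_j$.

   c. Delete $u$ and its constraints. For each $l\le q$ and $i\in J\cup\{l\}$, add the restriction of $S_u$ to $\{t_i,t_l\}$ as a constraint.

---

**Lemma 10.** *For $1\le d\le k$, Algorithm 1 runs in logspace and its output is as stated. It multiplies the total number of vertices and constraints by $O(1)$. Any solution of its output can be turned into a solution of its input in logspace.*

*Proof.* We consider the three steps in turn.

*Contract.* The forest constraints determine each $x_v$ from its root and impose nothing else. So solutions before and after the step correspond bijectively.

A substituted constraint is the restriction, to one or two roots, of the old constraint together with the forest. Claim 9 therefore gives admissibility. All $d$-bijective constraints become unary. No new one appears, because the $g_v$ are invertible. The step is in logspace by Fact 7, writing affine maps as $(d+1)\times(d+1)$ matrices.

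*Subdivide.* By (2), the old constraint holds exactly when some $x_t$ satisfies the two new ones. As no constraint is $d$-bijective, we have $e<d$.

Let $\widetilde R\subseteq U_u\times U_v$ be the preimage of the old kernel. Put $U_t=\pi_u^{-1}(P)$ and $\pi_t=\alpha\pi_u$. Then $U_t$ is the image of $\widetilde R$ in its first factor, so it is definable, and $\pi_t$ is onto. The new kernel on $(t,v)$ has preimage $\widetilde R$. The new kernel on $(u,t)$ has preimage
$$\{(a,a'):\ \exists b\ \ (a,b)\in\widetilde R\ \wedge\ (a',b)\in\widetilde R\}.$$
Both are definable, so the system remains admissible.

*Eliminate.* Every neighbor of a $d$-dimensional vertex $u$ is now a new vertex of smaller dimension, joined to $u$ by exactly one constraint. So different eliminations do not interfere.

Each addition to $J$ lowers the dimension of $P_u\cap\bigcap_{j\in J}\ker\alpha_j$. Hence $|J|\le d$, and at most $(d+1)q$ constraints are added. At the end every $\alpha_l$ vanishes on this intersection. So a member of $S_u$ is determined by its coordinates in $J$.

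We claim that the added constraints describe $S_u$ exactly. Members of $S_u$ satisfy them. Conversely, suppose that $q\ge1$ and that $y$ satisfies them. For each $l$, they include the restrictions of $S_u$ to all singletons and pairs inside $J\cup\{l\}$. By Claim 9, some $s^l\in S_u$ agrees with $y$ on $J\cup\{l\}$. The tuples $s^l$ agree on $J$, so they are all equal, and therefore they equal $y$. If $q=0$, the constraints at $u$ are satisfiable because the system is feasible.

Claim 9 also shows that the output is admissible. To compute an added constraint, apply local elimination in the unknowns $x_u,x_{t_i},x_{t_l}$, using all conditions on $x_u$ alone and the equations for $t_i$ and $t_l$. The other equations only assign values to the other neighbors, so they can be ignored. Computing $J$ requires storing $O(1)$ indices.

Finally, take a solution of the output. We find each eliminated $x_u$ by local elimination, and then set $x_v=g_vx_\rho+h_v$ for the contracted vertices. ∎

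For comparison, the star in Example 6 breaks the last step. After subdivision its center has three scalar neighbors, holding $\xi$, $\eta$ and $\xi-\eta$. No constraint on two of them records their dependency.

*Proof of Theorem 1(1).* The kernel of a template is definable, so it is pairwise. We may therefore replace each constraint by its restrictions to at most two positions, and then substitute the actual vertices. This gives an equivalent binary system, which is admissible with $U_v=V$ and $\pi_v$ the identity.

Apply $\mathtt{Lower}_k,\dots,\mathtt{Lower}_1$. The final system has only zero-dimensional vertices, so its solution is trivial. Lift this solution back by Lemma 10. Altogether this is a composition of $O(k)=O(1)$ logspace maps, and it solves every feasible input.

On an arbitrary input, run the same procedure and check whether its output satisfies the system. ∎

**Remark 11.** On input $Bx=c$, the output is $B^-c$ for a matrix $B^-$ that depends only on $B$. Correctness on feasible inputs means $BB^-B=B$. Running the algorithm on unit vectors gives $B^-$. So for pairwise $\Gamma$ we also obtain in logspace the rank $\operatorname{tr}(B^-B)$, a spanning set for the kernel (the columns of $I-B^-B$), and a solution $(B^-)^\top d$ of any feasible transposed system $B^\top f=d$.

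## 4 Undecidability, and decidability for smaller blocks

Both halves of Theorem 2 use the same test for being pairwise. Consider a gadget whose constraints split into conditions of three kinds:

- *unary:* $x_u\in P$, for a subspace $P\subseteq V$;
- *bijective:* $x_u=gx_v$, for some $g\in\mathrm{GL}(V)$;
- *scalar:* $\alpha x_u=\beta x_v$, for functionals $\alpha,\beta$.

In each connected component of the bijective conditions, choose a spanning tree and a root $\rho$. Let the root be a terminal if the component contains one. The tree gives $x_v=g_vx_\rho$ for each vertex $v$ of the component.

Let $W_\rho\subseteq V$ be the space of values of $x_\rho$ allowed by the unary and bijective conditions of the component. Whenever a side $\alpha x_u$ of a scalar condition has $u$ in the component, we call the restriction of $\alpha g_u$ to $W_\rho$ a *port* of $\rho$.

**Lemma 12.** *Suppose that for each root $\rho$, the dual space $W_\rho^*$ has a basis such that every non-zero port of $\rho$ is a multiple of a basis element. Then the gadget defines a pairwise relation.*

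*Proof.* Use these bases as coordinates on the spaces $W_\rho$. The scalar conditions become homogeneous equations with at most two unknowns each. Connect two unknowns if both have non-zero coefficients in one equation. On each connected component the solution space has dimension at most one. So the whole solution space is spanned by vectors with disjoint supports.

This remains true after restricting to the roots that are terminals. A space spanned by vectors with disjoint supports is cut out by equations in at most two unknowns. The defined relation is the conjunction of these equations, the conditions $x_\rho\in W_\rho$, and the conditions $x_t=g_tx_\rho$ for the other terminals. Each involves at most two terminals. ∎

**Blocks of size four.** We hide the third equation of $\mathcal{MC}_2$ on a plane that may or may not be reachable from the plane carrying the first two.

**Fact 13.**

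- *[San47] The matrices $s=\begin{pmatrix}1&2\\0&1\end{pmatrix}$ and $t=\begin{pmatrix}1&0\\2&1\end{pmatrix}$ freely generate a free group. Its elements have diagonal entries congruent to $1$ modulo $4$ and even off-diagonal entries.*
- *[Mih58] If $F$ is free of rank two, then $F\times F$ has a finitely generated subgroup $H$ with undecidable membership problem.*

Let $F=\langle t,\,sts^{-1}\rangle$. Its two generators do not commute, so it is free of rank two. An element of $\langle s,t\rangle$ that preserves the first coordinate axis is upper triangular with determinant 1, and so it is a power of $s$ by Fact 13. Elements of $F$ have exponent sum zero in $s$. Thus only the identity of $F$ preserves that axis.

Let $F\times F$ act on $V=\mathbb{Q}^2\oplus\mathbb{Q}^2$ by block-diagonal matrices. Let $P$ be the plane spanned by the first and third unit vectors, and let $\xi,\eta$ be the first and third coordinate functionals. An element that preserves $P$ preserves its intersection with each summand. Hence
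$$hP=h'P\ \Longrightarrow\ h=h'\qquad\text{for all }h,h'\in F\times F. \tag{3}$$

Fix generators $h_1,\dots,h_q$ of $H$. For $f\in F\times F$, let $\Gamma_f$ consist of the templates of arity 2 whose homogeneous equations are
$$
\begin{aligned}
G_i:&\quad x_u=h_ix_v\qquad(1\le i\le q),\\
E_1:&\quad x_u,x_v\in P,\qquad\ \ \xi x_u=\xi x_v,\\
E_2:&\quad x_u,x_v\in P,\qquad\ \ \eta x_u=\eta x_v,\\
E_3:&\quad x_u,x_v\in fP,\qquad(\xi-\eta)f^{-1}x_u=(\xi-\eta)f^{-1}x_v .
\end{aligned}
$$
Only $E_3$ depends on $f$, and it is computable from a word for $f$. The next lemma therefore proves the first half of Theorem 2.

**Lemma 14.** *$\Gamma_f$ is universal if and only if $f\in H$.*

*Proof.* Suppose $f\in H$. Then a path of $G_i$-constraints defines $x_{u'}=fx_u$. Applying $E_3$ at the far ends of two such paths defines the relation "$x_u,x_v\in P$ and $(\xi-\eta)x_u=(\xi-\eta)x_v$". Together with $E_1$ and $E_2$, this gives the star of Example 6 on the plane $P$. So $\Gamma_f$ is universal.

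Suppose $f\notin H$, and take any gadget. We check the hypothesis of Lemma 12 at a root $\rho$. All the maps $g_v$ lie in $H$. Each constraint $E_i$ touching a vertex $v$ of the component gives a group element $h$ with $W_\rho\subseteq hP$:

- for $E_1$ or $E_2$, we have $h=g_v^{-1}\in H$, and the port is $\xi h^{-1}$ or $\eta h^{-1}$;
- for $E_3$, we have $h=g_v^{-1}f\in Hf$, and the port is $(\xi-\eta)h^{-1}$.

If there is no port, or if $\dim W_\rho\le1$, the hypothesis is immediate. Otherwise $W_\rho$ equals each of the planes $hP$. By (3), all these elements $h$ coincide.

Since $H$ and $Hf$ are disjoint, only one of the two cases occurs at $\rho$. In the first case, the ports belong to the basis $\xi h^{-1},\eta h^{-1}$. In the second case, all ports are equal. Lemma 12 applies in both. ∎

**Blocks of size at most two.**

*Proof of the second half of Theorem 2.* First test, by linear algebra, whether the kernel of each template is pairwise. If one is not, $\Gamma$ is universal. Otherwise replace the templates by the restrictions of their kernels to at most two positions. This does not change the definable relations.

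Write each binary relation as in (2). It is bijective if $e=k$, and it consists of unary conditions if $e=0$. For $k=1$ there is no other case, so $\Gamma$ is pairwise by Lemma 12.

Let $k=2$. A relation with $e=1$ consists of unary conditions and one scalar condition. For each such relation, collect the line $\mathbb{Q}\alpha\subseteq V^*$ if $P=V$, and the line $\mathbb{Q}\beta$ if $P'=V$. Close this set of lines under composition with the maps $g^{\pm1}$ of the bijective relations, and call the result $\Lambda$. We can decide whether $|\Lambda|\le2$ by generating it and stopping at a third line. We claim that $\Gamma$ is pairwise exactly when $|\Lambda|\le2$.

Suppose $|\Lambda|\le2$, and consider a root $\rho$ of a gadget. If $W_\rho=V$, then no proper unary condition touches its component. So all its ports lie on lines of $\Lambda$, and two distinct lines are independent. If $\dim W_\rho\le1$, there is nothing to check. Lemma 12 applies.

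Suppose $|\Lambda|\ge3$. For each collected line $\mathbb{Q}\alpha$, composing its relation with the reverse relation defines $\alpha x=\alpha x'$ on $V^2$. Attaching paths of bijective constraints gives the same for every line of $\Lambda$.

Take $\alpha_1,\alpha_2,\alpha_3$ spanning three different lines of $\Lambda$. They satisfy a dependency $\sum_i c_i\alpha_i=0$, unique up to scaling, with all $c_i\neq0$. The star $\exists x\,\bigwedge_i(\alpha_ix=\alpha_ix_i)$ defines $\sum_ic_i\alpha_ix_i=0$, which is not pairwise. ∎

## 5 Extension to approximate solvers, and to time complexity

Let $\sigma(M)$ be the smallest non-zero singular value of a non-zero matrix $M$. It is the largest number satisfying $\sigma(M)\operatorname{dist}(x,\ker M)\le\|Mx\|$ for all $x$. We extend all spaces to the reals and fix a Euclidean norm on $Z$.

**Lemma 15.** *Let $Bx=c$ be the system that Theorem 1(2) produces from $(A,b)$, where $A\ne0$. For some $Q_0=\mathrm{poly}(m,n,2^w)$ we have $\|B\|,\|c\|\le Q_0$, and:*

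1. *every $x$ decodes to a vector $y$ with $\|Ay-b\|\le Q_0\|Bx-c\|$;*
2. *$1/\sigma(B)\le Q_0\,(1+1/\sigma(A))$.*

*Proof.* The norm bounds hold because there are $O(mnw)$ constraints, with entries from a fixed finite set. Put $\varepsilon=\|Bx-c\|$, and let *close* mean within distance $\mathrm{poly}(m,n,2^w)\,\varepsilon$.

The value $x_z$ is close to a solution of the equations (1). Subtracting that solution at every vertex changes $x$ by an element of $\ker B$, and it does not change the decoding. So we may assume that $x_z$ is close to $0$.

Each copy of $\mathtt{Add}$, together with the equation $x_z=0$, is an instance of one of two fixed feasible systems, according to $\gamma$. Its variables are therefore close to a solution of that system. In particular, $x_v$ is close to $U$ for each variable $v$ of the system in $\mathcal A$.

Let $Y_v\in Z$ be the image under $\varphi$ of the point of $U$ nearest to $x_v$. For every equation, $Y_a+Y_b-Y_c$ is close to $\gamma\zeta$. Errors grow by a factor $O(2^w)$ along a doubling chain, and they add up along the partial sums. Hence $\sum_{j\ge1}A_{ij}Y_j$ is close to $b_i\zeta$. Since $y_j$ is close to $\lambda Y_j$, part 1 follows.

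For part 2, repeat this argument with $c$ replaced by $0$. Now $\sum_{j\geq1}A_{ij}Y_j$ is close to $0$ for every $i$. We move $x$ into $\ker B$ in three steps.

- Move $(Y_1,\dots,Y_n)$ to the nearest exact solution of these equations, and recompute all other $Y_v$ exactly.
- Set $x_z=0$. Move each $x_v$ to the nearest point of $U$, and lift the change in $Y_v$ through a fixed right inverse of $\varphi$.
- The terminals of each copy of $\mathtt{Add}$ now extend to a solution of that copy. Move its inner vertices to the nearest such extension. This distance is at most a constant times the current residual of the copy.

Each step moves $x$ by at most $\mathrm{poly}(m,n,2^w)(1+1/\sigma(A))\,\varepsilon$. ∎

*Proof of Theorem 3.* Apply Lemma 15 to the system
$$Ay-\rho=b,\qquad A^\top\rho=0$$
in the unknowns $(y,\rho)$. This system is always feasible, and it is obtained from $(A,b)$ by a projection.

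Let $e_1=Ay-\rho-b$ and $e_2=A^\top\rho$ be its residuals. Then $A^\top(Ay-b)=A^\top e_1+e_2$, so
$$\|Ay-\Pi_Ab\|\le\big(\|A\|\,\|e_1\|+\|e_2\|\big)/\sigma(A). \tag{4}$$
As $A$ is a non-zero integer matrix, $1/\sigma(A)\le\kappa(A)$. Together with Lemma 15(1), this gives the error bound.

The kernel of the enlarged matrix is $\ker A\times\{0\}$. When $b=0$, the distance of $(y,\rho)$ from it is at most
$$\|Ay\|/\sigma(A)+\|Ay\|+\|e_1\|.$$
By (4), the smallest non-zero singular value of the enlarged matrix is therefore at least $1/\mathrm{poly}(m,n,2^w,\kappa(A))$. Lemma 15(2) now bounds $\kappa(B)$. ∎

The same criterion also governs the number of arithmetic operations. Thus, for exact solvers, the agreement between the time-hard classes of [KZ17] and the space-hard classes of [Hua20] extends to all template classes.

**Corollary 16.** *If $\Gamma$ is pairwise, a $\Gamma$-system with $N$ vertices and constraints can be solved, or found infeasible, with $O(N)$ arithmetic operations and zero tests over $\mathbb{Q}$. If $\Gamma$ is universal, any system with $s$ non-zero $w$-bit integer entries reduces to a $\Gamma$-system with $O(sw)$ constraints.*

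*Proof.* In Algorithm 1, compute the maps $(g_v,h_v)$ from the roots downward. At each eliminated vertex $u$, reduce the conditions on $x_u$ alone to $O(1)$ rows once. Each round then takes a linear number of operations and enlarges the system by a constant factor. For the second statement, omit the zero entries, rows and columns in the reduction from $\mathcal G$ to $\mathcal A$. ∎
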